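\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\sB}{\mathsf B}
\newcommand{\sJ}{\mathsf J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}
\title[Energy barriers under the Hessian matrix condition]{Energy barriers under the
Hessian matrix condition for irreversible Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

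\begin{abstract}
We determine how deep the wells of a potential can be when an irreversible drift makes
the Hessian matrix condition for Fisher information dissipation hold on all of $\R^d$.
We consider overdamped Langevin dynamics with isotropic noise at temperature $\beta$,
and drifts that preserve the Gibbs distribution. We first show that if the Hessian
matrix has spectrum in $[\lambda,\kappa\lambda]$ with $\lambda>0$, then the critical
depth of the potential is at most $\beta(\frac{d+3}{2}\log\kappa+O(d))$. We then
construct, for every $d\ge2$ and all large $\kappa$, explicit multi-well potentials that
satisfy the condition and have critical depth of order $\beta d\log\kappa$. A second
construction, based on a fast rotation, shows that the largest possible critical depth
is $\beta(\frac d2\log\kappa+O(d))$ when $d\ge\log^2\kappa$. Finally, for a fixed
potential of positive critical depth under logarithmic cooling, the rate in the
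condition is eventually below a negative constant, for every such drift.
\end{abstract}

\maketitle

\section{Introduction}

Irreversible drifts are a standard way to speed up Langevin dynamics without changing
the target distribution \cite{LNP}. Feng, Zuo and Li \cite{FZL} study them together with
a time-dependent temperature. They bound the relative Fisher information under a
pointwise lower bound on a Hessian matrix. For a potential $V$, an irreversible drift
$\gamma$ and isotropic noise, this matrix is a multiple of
\[
\sB=\nabla^2V-\tfrac12(\nabla\gamma+\nabla\gamma^{\mathsf T}).
\]
Without a drift, $\sB\succeq\lambda\I$ with $\lambda>0$ means that $V$ is strongly
convex. In \cite[Section 5.1]{FZL}, a variable antisymmetric matrix raises the smallest
eigenvalue of $\sB$ near the minimizer of a convex quadratic function. That paper closes
by asking for choices of coefficients that can treat non-convex $V$. This raises the
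question of how much non-convexity a drift can absorb.

This paper answers the question in terms of the critical depth $E_*(V)$, the largest
barrier that must be climbed to pass from a point to a lower one. Let $\cH(d,\kappa)$ be
the supremum of $E_*(V)/\beta$ over all potentials on $\R^d$, temperatures $\beta$, and
drifts preserving $e^{-V/\beta}$, such that
$\lambda\I\preceq\sB\preceq\kappa\lambda\I$ for some $\lambda>0$. We prove, with
absolute constants, that
\begin{align}
c\,d\log\kappa\le\cH(d,\kappa)&\le C\,d\log\kappa
&&\text{for } d\ge2,\ \kappa\ge C,\label{eq:order}\\
\Big|\cH(d,\kappa)-\frac d2\log\kappa\Big|&\le Cd
&&\text{for } \kappa\ge1,\ d\ge\log^2\kappa.\label{eq:sharp}
\end{align}
Thus the condition allows arbitrarily deep wells, already in the plane. On the other
hand, it cannot hold with condition number $\kappa\ge2$ below a temperature of order
$E_*(V)/(d\log\kappa)$.

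In the literature, the matrix $\sB$ goes back to Arnold and Carlen \cite{AC}, who
extended the Bakry--\'Emery criterion \cite{BE} to non-symmetric diffusions. The closest
earlier work is that of Arnold, Carlen and Ju \cite{ACJ}, who give examples in which a
drift improves the resulting log-Sobolev constant. The criterion is developed further in
\cite{BG,FJ,FL}. Monmarch\'e \cite{M} observes that the Poincar\'e constant of the target
limits the Wasserstein contraction attainable by any drift. Concentration of stationary
measures of contracting drifts is studied in \cite{BB}. For a fixed potential, Holley,
Kusuoka and Stroock \cite{HKS} showed that the critical depth governs the spectral gap as
$\beta\to0$.

Compared with these works, our main contribution is the two constructions. We know of no
earlier potential with two separated wells for which $\sB\succeq\lambda\I$ holds on
$\R^d$ with $\lambda>0$. Equivalently, the constructions show that a diffusion with
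additive isotropic noise and a strongly contracting drift can have a multimodal
stationary density. In the range of \eqref{eq:sharp}, the density can drop by a factor
$(c\kappa)^{d/2}$ between two modes, and by no more than $(C\kappa)^{d/2}$. The upper
bound uses the bottleneck principle behind \cite{HKS}. The additional work there is to
obtain constants independent of $V$ and $\gamma$, with the correct leading term.

Section \ref{sec2} fixes the setting, and Section \ref{sec3} proves the upper bound.
Section \ref{sec4} gives the explicit potentials. Section \ref{sec5} gives the
construction that attains the constant $\frac12$. Section \ref{sec6} treats simulated
annealing of a fixed potential.

\section{Setting}\label{sec2}

In this section we recall the Hessian matrix condition, collect standard facts about the
adjoint dynamics, and define the critical depth.

\subsection{General setting}
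A \emph{potential} is a function $V\in C^\infty(\R^d)$ with $V(x)\to\infty$ as
$|x|\to\infty$. At each temperature $\beta>0$ under consideration we assume that
$e^{-V/\beta}$ is integrable, and we write $\pi=Z^{-1}e^{-V/\beta}$ for both the Gibbs
density and the Gibbs measure. A smooth vector field $\gamma$ is \emph{admissible} at
temperature $\beta$ if $\nabla\cdot(\pi\gamma)=0$. No growth condition is imposed on it.
Consider
\begin{equation}\label{eq:X}
dX_t=-(\nabla V+\gamma)(X_t)\,dt+\sqrt{2\beta}\,dB_t.
\end{equation}
When $\beta$ and $\gamma$ depend on time, the Hessian matrix of \cite{FZL} for
\eqref{eq:X} is $\mathfrak R=\beta\sB$, and the diffusion matrix is
$aa^{\mathsf T}=\beta\I$. Their condition
$\mathfrak R-\frac12\partial_t(aa^{\mathsf T})\succeq\lambda(t)aa^{\mathsf T}$ becomes
\begin{equation}\label{eq:FZL}
\sB(t,x)\succeq\Big(\lambda(t)+\frac{\dot\beta(t)}{2\beta(t)}\Big)\I
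\qquad\text{for all }x\in\R^d.
\end{equation}
This is a separate constraint at each time, so we mostly work at a fixed temperature.

The letters $c,C$ denote positive absolute constants that may change from line to line.
Matrix norms are operator norms, and $|D|$ is the volume of a set $D$. A ball
$D\subset\R^k$ of radius $r$ satisfies
\begin{equation}\label{eq:vol}
(4r^2/k)^{k/2}\le|D|\le(18r^2/k)^{k/2}.
\end{equation}
For both constructions we fix a smooth convex function $\psi$ on $\R$ with $\psi=0$ on
$(-\infty,0]$ and $\psi'=1$ on $[1,\infty)$. Then $0\le\psi'\le1$ and
$s-1\le\psi(s)\le\max(s,0)$.

\subsection{Adjoint dynamics}
Put $u=\nabla V-\gamma$, so that $\sB$ is the symmetric part of $\nabla u$. Consider
\begin{equation}\label{eq:Y}
dY_t=-u(Y_t)\,dt+\sqrt{2\beta}\,dB_t,
\end{equation}
with generator $\cL=\beta\Delta-u\cdot\nabla$ and semigroup $P_t$. Admissibility is
equivalent to $\cL^*\pi:=\beta\Delta\pi+\nabla\cdot(\pi u)=0$.

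Suppose that $\sB$ is bounded below. Then $Y$ does not explode, and $\pi$ is invariant
for it. Let $\widehat\cL$ be the generator of \eqref{eq:X}. For $f\in C_c^\infty$ and
bounded $g$, integration by parts gives
$\frac{d}{dt}\int fP_tg\,d\pi=\int(\widehat\cL f)P_tg\,d\pi$. Hence the time reversal of
the stationary process $Y$ solves the martingale problem for $\widehat\cL$.

We use two known consequences of curvature bounds; see \cite{BG}, \cite{W97} and
\cite[Chapter 2]{W14}. If $\sB\succeq\lambda\I$ with $\lambda>0$, then
\begin{equation}\label{eq:L2}
\|P_tf-\pi(f)\|_{L^2(\pi)}\le e^{-\lambda t}\|f-\pi(f)\|_{L^2(\pi)}.
\end{equation}
If $\sB\succeq-K\I$ with $K\ge0$, then Wang's Harnack inequality holds: for bounded
$f\ge0$ and $p>1$,
\begin{equation}\label{eq:Harnack}
(P_tf(x))^p\le P_t(f^p)(x')\,
\exp\Big(\frac{p}{p-1}\,\frac{K|x-x'|^2}{2\beta(1-e^{-2Kt})}\Big).
\end{equation}
For $K=0$, the ratio $K/(1-e^{-2Kt})$ is read as $1/(2t)$.

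\begin{proposition}\label{prop:id}
For an admissible $\gamma$,
\[
\cL\frac1\pi=\frac{2\Delta V-\operatorname{tr}\sB}{\pi},\qquad
\widehat\cL\frac1\pi=\frac{\operatorname{tr}\sB}{\pi}.
\]
\end{proposition}
\begin{proof}
We have $(\beta\Delta-\nabla V\cdot\nabla)e^{V/\beta}=(\Delta V)e^{V/\beta}$.
Admissibility gives $\gamma\cdot\nabla e^{V/\beta}=(\nabla\cdot\gamma)e^{V/\beta}$. Add
and subtract these identities, and use
$\operatorname{tr}\sB=\Delta V-\nabla\cdot\gamma$.
\end{proof}

\subsection{Critical depth}
\begin{definition}
The critical depth of a potential $V$ is
\[
E_*(V)=\sup_{x,x'\in\R^d}\Big(\inf_{\omega}\max_{0\le s\le1}V(\omega_s)
-\max\{V(x),V(x')\}\Big),
\]
where $\omega$ ranges over continuous paths from $x$ to $x'$.
\end{definition}
This is the constant of \cite{HKS}. It is nonnegative, and it vanishes if $V$ is convex
or has only one critical point.

\section{Upper bound on the critical depth}\label{sec3}

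In this section we bound the barriers that are compatible with the Hessian matrix
condition. We deduce the theorem from two lemmas, which are proved in Sections
\ref{sec:mass} and \ref{sec:cross}.

\subsection{Barrier bound}
\begin{theorem}[Barrier bound]\label{thm:upper}
Let $V$ be a potential and let $\gamma$ be admissible at temperature $\beta$. Suppose
that $\sB\succeq\lambda\I$ on $\R^d$ with $\lambda>0$. Suppose also that, for some
$\kappa\ge1$, one of the following holds on $\R^d$:
\[
\text{\rm(a)}\quad\nabla^2V\preceq\kappa\lambda\I,\qquad\qquad
\text{\rm(b)}\quad\sB\preceq\kappa\lambda\I.
\]
Then
\[
E_*(V)\le\beta\Big(\frac{d+3}{2}\log\kappa+Cd\Big).
\]
\end{theorem}

Replacing $V$ and $\gamma$ by $\beta^{-1}V(\sqrt{\beta/\lambda}\,x)$ and
$(\beta\lambda)^{-1/2}\gamma(\sqrt{\beta/\lambda}\,x)$, we may assume that
$\beta=\lambda=1$. The next two lemmas use this normalization and the hypotheses of the
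theorem.

\begin{lemma}[Mass of a well]\label{lem:mass}
Let $\varepsilon>0$ be a regular value of $\pi$, let $\cW$ be a component of
$\{\pi>\varepsilon\}$, and let $z$ maximize $\pi$ on $\cW$. If
$\pi(z)\ge e^{d+2}\varepsilon$, then there is a ball $D$ of radius at most
$C\sqrt{d/\kappa}$ such that $\pi(\cW\cap D)\ge\pi(z)(C\kappa)^{-d/2}$.
\end{lemma}

\begin{lemma}[Crossing a level]\label{lem:cross}
Let $Y$ be stationary. For $\varepsilon>0$ and Borel sets $D,D'$,
\[
\PP\Big(Y_0\in D,\ Y_{1/\kappa}\in D',\ \min_{t\le1/\kappa}\pi(Y_t)\le\varepsilon\Big)
\le\varepsilon e^{2d}\max\{|D|,|D'|\}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
It suffices to bound every $H$ with $d+2\le H<E_*(V)$. By Sard's theorem, there are a
regular value $h$ of $V$ and two components of $\{V<h\}$, each containing a point where
$V<h-H$. One of them, $\cW$, has $\pi(\cW)\le\frac12$. Let $\varepsilon=e^{-h}/Z$ and let
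$z$ maximize $\pi$ on $\cW$, so that $\pi(z)\ge e^H\varepsilon$. Take $D$ from Lemma
\ref{lem:mass} and put
\begin{equation}\label{eq:m}
A=\cW\cap D,\qquad m=\pi(A)\ge\pi(z)(C\kappa)^{-d/2}.
\end{equation}
Let $Y$ be stationary, and let $T=2k$ for an integer $k\ge1$ chosen below.

\emph{Step 1: the process stays in a tube.} Let $y_t$ solve $\dot y=-u(y)$, starting at
the center of $D$, and put $r_t=|Y_t-y_t|$. Since $\sB\succeq\I$, It\^o's formula shows
that the drift of $e^{r_t^2/4}$ is at most
\[
\tfrac14(2d-r_t^2)e^{r_t^2/4}\le e^d.
\]
So, given $Y_0$, the process $e^{r_t^2/4}+e^d(T-t)$ is a nonnegative supermartingale on
$[0,T]$. On $\{Y_0\in A\}$ we have $r_0^2\le Cd$. The maximal inequality gives
\[
\PP\Big(Y_0\in A,\ \max_{t\le T}r_t>\rho\Big)\le\frac m4,
\qquad\rho^2=Cd+4\log T.
\]
Let $D_t$ be the closed ball of radius $\rho$ about $y_t$. By \eqref{eq:vol}, its volume
$v$ satisfies $v\le C^d(1+d^{-1}\log T)^{d/2}\le C^dT^{1/2}$.

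\emph{Step 2: the process leaves the well.} By \eqref{eq:L2}, the operator
$\one_\cW P_2\one_\cW$ has norm at most $\pi(\cW)+e^{-2}<\frac23$ on $L^2(\pi)$. Also
$\pi(\cW\cap D_T)\le\pi(z)v$. Therefore
\begin{align*}
\PP\big(Y_0\in A,\ Y_t\in\cW\text{ for all }t\le T,\ Y_T\in D_T\big)
&\le(2/3)^k\sqrt{m\,\pi(z)v}\\
&\le m\,(2/3)^k(C\kappa)^{d/4}T^{1/4}.
\end{align*}
This is at most $m/4$ for $k=\lceil C_1d\log(2\kappa)\rceil$, with $C_1$ a large absolute
constant.

\emph{Step 3: leaving the well inside the tube is rare.} By Steps 1 and 2, with
probability at least $m/2$ we have $Y_t\in D_t$ for all $t\le T$ and
$\pi(Y_t)=\varepsilon$ for some $t\le T$. Cover $[0,T]$ by at most $2\kappa T$
subintervals of length $1/\kappa$. Lemma \ref{lem:cross} gives
$m/2\le2\kappa T\varepsilon e^{2d}v$. Together with \eqref{eq:m},
\[
e^H\le\frac{\pi(z)}\varepsilon\le C^d\kappa^{d/2+1}T^{3/2}\le C^d\kappa^{(d+3)/2}.
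\qedhere
\]
\end{proof}

\subsection{Mass of a well}\label{sec:mass}
Hypothesis (b) gives no control of $\nabla^2V$ or of the antisymmetric part of
$\nabla u$. We therefore use a mean value inequality, obtained by the classical
comparison with a Gaussian kernel, here centered on a trajectory of $u$. We state it for
general $\beta$, since it is used again in Section \ref{sec5}. Let $g_\sigma$ be the
density of $\mathcal N(0,\sigma\I)$.

\begin{lemma}[Mean value inequality]\label{lem:mv}
Let $u$ be a smooth vector field, and suppose that the symmetric part $\sB$ of $\nabla u$
satisfies $0\preceq\sB\preceq\kappa\I$. Let $\pi$ be a smooth positive probability
density with $\cL^*\pi=0$. Let $\Theta$ be the flow of $\dot z=u(z)$ at time $1/\kappa$,
and let $\sigma=\beta(e^2-1)/\kappa$. If $\varepsilon$ is a regular value of $\pi$ and
$\cW$ is a bounded component of $\{\pi>\varepsilon\}$, then
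\begin{equation}\label{eq:mv}
\pi(z)\le e^d\Big(\varepsilon+\int_\cW g_\sigma(x-\Theta z)\,\pi(x)\,dx\Big),
\qquad z\in\cW.
\end{equation}
If $u$ is globally Lipschitz, then \eqref{eq:mv} also holds with $\varepsilon=0$ and
$\cW=\R^d$.
\end{lemma}
\begin{proof}
Let $\dot z_t=u(z_t)$ with $z_0=z$. The solution exists for all $t\ge0$ because
$\sB\preceq\kappa\I$. Put $\sigma_t=\beta(e^{2\kappa t}-1)/\kappa$ and
$Q_t(x)=e^{d\kappa t}g_{\sigma_t}(x-z_t)$. Using
$\dot\sigma_t=2\kappa\sigma_t+2\beta$, we compute
\[
(\partial_t-\cL)Q_t=\frac{Q_t}{\sigma_t}
\Big(\kappa|x-z_t|^2-(x-z_t)\cdot(u(x)-u(z_t))\Big)\ge0.
\]
The function $w=\pi-\varepsilon$ is positive on $\cW$ and vanishes on $\partial\cW$. It
satisfies $\cL^*w=-\varepsilon\nabla\cdot u\ge-\varepsilon d\kappa$. By Green's formula,
\[
\frac d{dt}\int_\cW Q_tw\ge\int_\cW w\,\cL Q_t
=\int_\cW Q_t\,\cL^*w+\beta\int_{\partial\cW}Q_t|\nabla w|
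\ge-\varepsilon d\kappa\,e^{d\kappa t}.
\]
Since $\liminf_{t\downarrow0}\int_\cW Q_tw\ge w(z)$, integration over $(0,1/\kappa]$
gives \eqref{eq:mv}. For Lipschitz $u$, the same argument applies on $\R^d$, where
$\int\cL Q_t\,d\pi=0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:mass}]
Under (a), let $D$ be the ball of radius $\sqrt{d/\kappa}$ about $z$. Since
$\nabla V(z)=0$, we have $\pi\ge e^{-d/2}\pi(z)>\varepsilon$ on $D$. So $D\subset\cW$,
and \eqref{eq:vol} gives the claim.

Under (b), choose a ball $D$ about $\Theta z$, of radius $C\sqrt{d\sigma}$, outside which
$g_\sigma(\cdot-\Theta z)$ has mass at most $e^{-d}/4$. We have $\pi\le\pi(z)$ on $\cW$,
$e^d\varepsilon\le\pi(z)/4$ and $g_\sigma\le\sigma^{-d/2}$. Hence \eqref{eq:mv} gives
$\pi(z)/2\le e^d\sigma^{-d/2}\pi(\cW\cap D)$.
\end{proof}

\subsection{Crossing a level}\label{sec:cross}
\begin{proof}[Proof of Lemma \ref{lem:cross}]
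Under (a), Proposition \ref{prop:id} gives $\cL(1/\pi)\le2d\kappa/\pi$. Given $Y_0=x$,
the process $e^{-2d\kappa t}/\pi(Y_t)$ is then a nonnegative supermartingale. So
$\pi(Y_t)\le\varepsilon$ for some $t\le1/\kappa$ with probability at most
$\varepsilon e^{2d}/\pi(x)$. Integrate this over $x\in D$ against $\pi$.

Under (b), we have $\widehat\cL(1/\pi)\le d\kappa/\pi$. Apply the same argument to the
reversed process $Y_{1/\kappa-t}$, and integrate over $D'$.
\end{proof}

\section{Example I: explicit multi-well potentials}\label{sec4}

In this section we show that the order $d\log\kappa$ is attained in every dimension
$d\ge2$. One potential works for a whole range of temperatures. Write points as
$(x,y)\in\R\times\R^n$, where $n=d-1$. Near the segment $[1,\Lambda]\times\{0\}$, the
potential is the funnel
\begin{equation}\label{eq:funnel}
V(x,y)=\frac{x^2}{2\Lambda^2}+\frac{|y|^2}{\sqrt x}+g(\log x).
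\end{equation}
On the axis, the drift cancels the Hessian of the last term. Off the axis, the convexity
of the middle term absorbs the errors.

\begin{theorem}\label{thm:funnel}
There is an absolute constant $\mu>0$ with the following property. Let $d\ge2$ and
$\Lambda\ge10$, and let $g\in C_c^\infty((0,\log\Lambda))$ satisfy
$|g'|,|g''|,|g'''|\le\mu$. Then there is a potential $V$ with
$\|\nabla^2V\|\le C\Lambda^4$ such that:
\begin{itemize}
\item[(i)] $V(x,y)\ge V(x,0)=\frac{x^2}{2\Lambda^2}+g(\log x)$ for $1\le x\le\Lambda$ and
$y\in\R^n$;
\item[(ii)] for every $\beta\ge1/(d-1)$ there is a compactly supported admissible
$\gamma$, depending smoothly on $\beta$, with
$\Lambda^{-2}\I\preceq\sB\preceq C\Lambda^4\I$ on $\R^d$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the funnel.} For $x>0$ let $q=|y|^2/\sqrt x$. For a vector
$\zeta=(\zeta_x,\zeta_y)$ put
\[
a=\zeta_x/x,\qquad b=x^{-1/4}\zeta_y,\qquad\eta=x^{-1/4}y,\qquad
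\|\zeta\|_*^2=qa^2+|b|^2.
\]
Then $|\eta|^2=q$ and $\partial_\zeta q=-qa/2+2\eta\cdot b$. Consequently
\begin{equation}\label{eq:q}
|\partial_\zeta q|\le3\sqrt q\,\|\zeta\|_*,\qquad
\nabla^2q(\zeta,\zeta)=\tfrac34qa^2-2a\,\eta\cdot b+2|b|^2\ge\tfrac18\|\zeta\|_*^2,
\end{equation}
where the last inequality holds because $\frac58\cdot\frac{15}8>1$.

\emph{Step 2: a convex extension.} Define
\[
U=x^2+2|y|^2+7\Lambda^2\psi(6-6x)-6\Lambda^2,
\]
so that $\nabla^2U\succeq2\I$. Fix a smooth convex $\vartheta$ with $\vartheta(r)=|r|/2$
for $|r|\ge1$. Let $V_0$ be the smoothed maximum
\[
V_0=\tfrac12(q+U)+\vartheta(q-U)\quad\text{for }x>\tfrac12,\qquad
V_0=U\quad\text{for }x<\tfrac23.
\]
The definitions agree on the overlap, where $U-q\ge\Lambda^2$. We have $V_0=U$ outside
the set $\mathcal A=\{x>\frac12,\ U-q\le1\}$. On $\mathcal A$ we have $x\le3\Lambda$,
$|y|\le4\Lambda$, and
\[
\nabla^2V_0=\alpha\nabla^2q+(1-\alpha)\nabla^2U
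+\vartheta''(q-U)\,\nabla(q-U)\otimes\nabla(q-U)
\]
for some $\alpha\in[0,1]$. Hence $\|\nabla^2V_0\|\le C\Lambda^4$. By \eqref{eq:q} and
$8\sqrt{3\Lambda}\le\Lambda^2$,
\begin{equation}\label{eq:V0}
\nabla^2V_0(\zeta,\zeta)\ge\Lambda^{-2}|\zeta_y|^2
+\frac{\zeta_x^2}{4x^2}\,\one_{\{x\ge1,\ q\ge2\}}\qquad\text{on }\R^d.
\end{equation}
On the core $\mathcal C=\{1\le x\le\Lambda,\ q\le2\}$ we have $U<-1$. So $V_0=q$ in a
neighborhood of $\mathcal C$.

Let $F(x)=g(\log x)$, extended by zero outside $(1,\Lambda)$. Then
$|F^{(j)}(x)|\le C\mu x^{-j}$ for $x\ge1$ and $j=1,2,3$. Define
\[
V=V_0+\frac{x^2}{2\Lambda^2}+F(x).
\]
This function grows quadratically, satisfies $\|\nabla^2V\|\le C\Lambda^4$, and equals
\eqref{eq:funnel} near $\mathcal C$. Since $V_0$ is convex and even in $y$, (i) holds.
For small $\mu$, \eqref{eq:V0} gives
\begin{equation}\label{eq:outside}
\nabla^2V\succeq\Lambda^{-2}\I\qquad\text{outside }\mathcal C.
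\end{equation}

\emph{Step 3: the drift.} Fix a smooth $\chi$ with $\chi(0)=1$ and $\chi=0$ on
$[1,\infty)$. The field $S=F'(x)\chi(q)\,y\in\R^n$ is supported in the interior of
$\mathcal C$. Define
\[
\gamma=(\gamma_x,\gamma_y)
=\frac1{n\pi}\Big(\nabla_y\cdot(\pi S),\ -\partial_x(\pi S)\Big).
\]
Then $\nabla\cdot(\pi\gamma)=0$. Put $\theta=1/(n\beta)\in(0,1]$. On $\mathcal C$ we
obtain $\gamma_x=F'(x)G_1(q)$ and $\gamma_y=G_2(x,q)\,y$, where
\begin{align*}
G_1&=\chi+\frac2n\,q\chi'-2\theta q\chi,\\
G_2&=\frac1n\Big(\frac{F'q\chi'}{2x}-F''\chi\Big)
+\theta F'\chi\Big(\frac x{\Lambda^2}+F'-\frac q{2x}\Big).
\end{align*}
Treat $x\in[1,\Lambda]$ and $q\in[0,2]$ as independent variables. For $\mu\le1$, and
uniformly in $n$ and $\theta$,
\[
G_1(0)=1,\qquad|G_1'|\le C,\qquad
|G_2|+|\partial_qG_2|+x|\partial_xG_2|\le C\mu x^{-2}.
\]
Differentiating in the direction $\zeta$ gives
\begin{align*}
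\zeta_x\,\partial_\zeta\gamma_x-F''\zeta_x^2
&=x^2F''(G_1-1)a^2+xF'G_1'\,a\,\partial_\zeta q,\\
\zeta_y\cdot\partial_\zeta\gamma_y
&=\sqrt x\,\Big(G_2|b|^2
+(\eta\cdot b)\big(ax\,\partial_xG_2+\partial_qG_2\,\partial_\zeta q\big)\Big).
\end{align*}
By \eqref{eq:q}, $|G_1-1|\le Cq$ and $q\le2$, both right-hand sides are at most
$C\mu\|\zeta\|_*^2$ in absolute value. The term $F''\zeta_x^2$ cancels in $\sB$, so on
$\mathcal C$
\[
\sB(\zeta,\zeta)\ge\Lambda^{-2}\zeta_x^2+\big(\tfrac18-C\mu\big)\|\zeta\|_*^2
\ge\Lambda^{-2}|\zeta|^2.
\]
Here we took $C\mu\le\frac1{16}$ and used $16\sqrt\Lambda\le\Lambda^2$. Outside
$\mathcal C$ the drift vanishes, and \eqref{eq:outside} applies. Finally,
$\|\zeta\|_*^2\le2|\zeta|^2$ on $\mathcal C$. Hence $\|\sB-\nabla^2V\|\le C$, which gives
the upper bound in (ii).
\end{proof}

\begin{corollary}\label{cor:order}
For $d\ge2$ and $\kappa\ge C$, there are a potential $V$ and $\lambda>0$ such that
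$E_*(V)\ge c\log\kappa$, $\|\nabla^2V\|\le\kappa\lambda$, and at each temperature
$\beta\ge1/(d-1)$ some admissible drift gives
$\lambda\I\preceq\sB\preceq\kappa\lambda\I$. In particular, \eqref{eq:order} holds.
\end{corollary}
\begin{proof}
Choose $\Lambda$ with $C\Lambda^6=\kappa$, where $C$ is the constant of Theorem
\ref{thm:funnel}. Put $\lambda=\Lambda^{-2}$ and $T=\log\Lambda$. Fix
$\varphi\in C_c^\infty((0,1))$ with $\varphi(\frac12)=1$. For a small absolute $c$, the
function $g(s)=cT\varphi(s/T)$ satisfies the derivative bounds. By (i), $V\le\frac12$ at
$(1,0)$ and $(\Lambda,0)$, while $V\ge cT$ on the hyperplane $\{x=\sqrt\Lambda\}$ between
them. Thus $E_*(V)\ge cT-\frac12$. Taking $\beta=1/(d-1)$ gives the lower bound in
\eqref{eq:order}, and Theorem \ref{thm:upper} gives the upper bound.
\end{proof}

\begin{remark}
A function $\varphi$ with several bumps gives any number of wells, separated by
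arbitrarily high barriers once $\Lambda$ is large. For these potentials, \eqref{eq:FZL}
holds with $\lambda(t)=\Lambda^{-2}$ along every smooth nonincreasing schedule
$\beta(t)\ge1/(d-1)$.
\end{remark}

\begin{remark}
For $d=2$, our drift has the form $\sJ\nabla V-\beta\nabla\cdot\sJ$ with a variable
antisymmetric $\sJ$, the class considered in \cite[Section 5.1]{FZL}. The divergence term
is essential. If $\gamma=\sJ\nabla V$, then $u$ vanishes at every critical point of $V$.
A strongly monotone field has only one zero, so $\sB\succeq\lambda\I$ with $\lambda>0$
would force $E_*(V)=0$.
\end{remark}

\section{Example II: fast rotation and the sharp constant}\label{sec5}

In this section we attain the leading term of Theorem \ref{thm:upper} under hypothesis
(b). We now prescribe $u$, and define $V$ through the stationary density.

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge C$, $d\ge C\log\kappa$ and $\beta=1/d$. There are a potential $V$ on
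$\R^d$ and an admissible $\gamma$ such that $\I\preceq\sB\preceq\kappa\I$, the field
$u=\nabla V-\gamma$ is $\kappa$-Lipschitz, and
\[
E_*(V)\ge\beta\Big(\frac d2\log\kappa-C(d+\log^2\kappa)\Big).
\]
\end{theorem}

Theorems \ref{thm:upper} and \ref{thm:sharp} give \eqref{eq:sharp} for large $\kappa$.
For bounded $\kappa$, it follows from Theorem \ref{thm:upper} and $\cH\ge0$.

The idea is to let $O(\log\kappa)$ coordinates rotate at a speed $\Omega$ of order
$\sqrt\kappa$, with frequencies that rarely align. When they align, the process is driven
into a convex wall, which squeezes almost all other coordinates to size $1/\Omega$. This
has probability at least $e^{-Cd}$, uniformly in $\Omega$. It therefore creates a peak of
the density. The peak has a mirror image, and the density stays low on the mirror.

\subsection{Construction}
Let $\Omega\ge10^5$ and $N=2\lceil200\log(4\Omega)\rceil$.

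\begin{lemma}\label{lem:freq}
There are an antisymmetric $\sJ\in\R^{N\times N}$ with $\|\sJ\|\le\Omega/10$ and a unit
vector $\nu\in\R^N$ such that $\phi(t)=\nu\cdot e^{t\sJ}\nu$ satisfies
\[
\phi(t)\ge0.92\quad\text{on }[0,4/\Omega],\qquad
|\phi(t)|\le\tfrac12\quad\text{on }[40/\Omega,1].
\]
\end{lemma}
\begin{proof}
Let $\sJ$ generate rotations of $m=N/2$ coordinate planes, with independent frequencies
$\omega_j$ uniform on $[0,\Omega/10]$. Let $\nu=m^{-1/2}(1,0,\dots,1,0)$. Then
$\phi(t)=\frac1m\sum_j\cos(\omega_jt)$, and the first bound follows from
$\cos0.4\ge0.92$.

For $t\ge40/\Omega$ we have $|\EE\phi(t)|\le\frac14$. By Hoeffding's inequality,
$|\phi(t)-\EE\phi(t)|>\frac1{10}$ with probability at most
$2e^{-m/200}\le1/(2\Omega)$. So for some choice of frequencies,
$|\phi(j/\Omega)|\le0.35$ for all integers $40\le j\le\Omega$. The second bound follows
because $\phi$ is $(\Omega/10)$-Lipschitz.
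\end{proof}

Assume that $n=d-N-1\ge3$. Write $z=(x,\xi,y)\in\R^N\times\R\times\R^n$ and $w=(\xi,y)$.
For a scalar or vector $v$, let $\la v\ra=(|v|^2+\Omega^{-2})^{1/2}$. Define
\[
\ell=\la\nu\cdot x\ra+\la\xi\ra+\la y\ra,\qquad
\Psi=\Omega\,\psi(\ell-1100),\qquad\Phi=\Omega\,\psi(|x|-1050),
\]
and
\begin{equation}\label{eq:u}
u(z)=z+(\sJ x,0,0)+\nabla\Phi(z)+\nabla\Psi(z).
\end{equation}
The functions $\Phi$ and $\Psi$ are smooth and convex. Since $|\nabla\ell|^2\le3$ and
$\nabla^2\ell\preceq\Omega\I$, we have $\|\nabla u\|\le C_0\Omega^2$ for an absolute
constant $C_0$. We choose $\Omega$ by $C_0\Omega^2=\kappa$. The hypotheses of Theorem
\ref{thm:sharp} then ensure $\Omega\ge10^5$ and $n\ge3$. The symmetric part of $\nabla u$
is $\sB=\I+\nabla^2\Phi+\nabla^2\Psi$, so $\I\preceq\sB\preceq\kappa\I$. We also record
that
\begin{equation}\label{eq:force}
|\nabla_x\Psi|,\ |\partial_\xi\Psi|,\ |\nabla_y\Psi|\le\Omega,\qquad
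x\cdot\nabla_x\Psi\ge0,\qquad z\cdot u(z)\ge|z|^2.
\end{equation}

The field $u$ is smooth, Lipschitz and strongly monotone. Hence \eqref{eq:Y}, with
$\beta=1/d$, has a unique invariant probability measure, with a smooth positive density
$\pi$. By uniqueness, $\pi$ is invariant under $\xi\mapsto-\xi$ and under rotations of
$y$. From $\cL|z|^2\le2-2|z|^2$ we get $\int|z|^2d\pi\le1$.

Set $V=-\beta\log\pi$ and $\gamma=\nabla V-u$. By \eqref{eq:force},
$|\Theta z|\ge|z|$. Lemma \ref{lem:mv} and dominated convergence then give $\pi(z)\to0$
as $|z|\to\infty$. So $V$ is a potential, and $\gamma$ is admissible.

\begin{lemma}[Peak]\label{lem:peak}
$\max\pi\ge C^{-d}d^{d/2}\,\Omega^{n}$.
\end{lemma}

\begin{lemma}[Mirror]\label{lem:mirror}
On the hyperplane $\{\xi=0\}$ we have $\pi\le C^dd^{d/2}\,\Omega^{N+3}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
The reflection of a maximizer of $\pi$ in $\{\xi=0\}$ is also a maximizer, and every path
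between the two meets this hyperplane. Lemmas \ref{lem:peak} and \ref{lem:mirror} give
\[
E_*(V)/\beta\ge(n-N-3)\log\Omega-Cd=(d-2N-4)\log\Omega-Cd.
\]
It remains to use $\log\Omega=\frac12\log(\kappa/C_0)$ and $N\le C\log\kappa$.
\end{proof}

\subsection{Height of the peak}
\begin{proof}[Proof of Lemma \ref{lem:peak}]
Let $\tau=10^{-3}$, and start $Y_t=(x_t,\xi_t,y_t)$ at
$z_0=(1000\,e^{\tau\sJ}\nu,\ 400,\ 0)$.

\emph{Step 1: the process enters the wall just before time $\tau$.} Extend $\sJ$ by zero
to $\R^d$. Without $\Phi$ and $\Psi$, the solution would be $\bar z_t+M_t$, where
\[
\bar z_t=(\bar x_t,\bar\xi_t,0)=e^{-t}\big(1000\,e^{(\tau-t)\sJ}\nu,\ 400,\ 0\big),\qquad
M_t=\sqrt{2\beta}\int_0^te^{-(t-s)(\I+\sJ)}dB_s.
\]
Note that $\nu\cdot\bar x_t=1000\,e^{-t}\phi(\tau-t)$. The martingale $e^{t(\I+\sJ)}M_t$
has norm $e^t|M_t|$ and second moment $e^{2t}-1$. By Doob's inequality, the event
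$\mathcal G=\{\max_{t\le\tau}|M_t|\le1\}$ has probability at least $0.99$.

Work on $\mathcal G$. For $t\le\tau-40/\Omega$, Lemma \ref{lem:freq} shows that the point
$\bar z_t+M_t$ has $|x|\le1001$ and $\ell\le904$. Both $\Phi$ and $\Psi$ vanish near such
points, so $Y_t=\bar z_t+M_t$ up to that time.

On the remaining interval, of length $40/\Omega$, Duhamel's formula and \eqref{eq:force}
give
\[
|x_t-\bar x_t|\le41,\qquad|\xi_t-\bar\xi_t|\le41,
\]
as long as $|x_t|$ has not exceeded $1050$. Since $|\bar x_t|\le1000$, continuity shows
that these bounds hold up to time $\tau$. For $t$ in the window
$I=[\tau-4/\Omega,\tau]$, we get
\[
\ell(Y_t)\ge(919-41)+(399-41)>1101.
\]
So $\psi'_t:=\psi'(\ell(Y_t)-1100)$ equals $1$ on $\mathcal G$. In particular
$\EE\psi'_t\ge\frac34$ for $t\in I$.

\emph{Step 2: the wall squeezes $y$.} We have
\[
dy_t=-\Big(1+\frac{\Omega\psi_t'}{\la y_t\ra}\Big)y_t\,dt+\sqrt{2\beta}\,dB^y_t,
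\qquad y_0=0.
\]
Thus $\EE|y_t|^2\le2t$, and $\EE\la y_t\ra\le1$ for $t\le\tau$. Put
$\varrho_t=1/(\Omega\la y_t\ra)\in(0,1]$. Then
$|y_t|^2/\la y_t\ra^2=1-\varrho_t^2$, and $\beta\Delta\la y\ra\le1/\la y\ra$. So the drift
of $\la y_t\ra$ is at most
\[
\Omega\big(\varrho_t-\psi_t'(1-\varrho_t^2)\big)\le\Omega(2\varrho_t-\psi_t').
\]
Integrating over $I$ and taking expectations gives
$0\le1+2\Omega\int_I\EE\varrho_t\,dt-3$. Hence $\EE\varrho_t\ge\frac14$ for some $t\in I$.
For this $t$ we have $\PP(\varrho_t\ge\frac18)\ge\frac18$. Intersecting with $\mathcal G$,
we obtain
\[
P_t\one_A(z_0)\ge\tfrac1{10},\qquad
A=\{|x|\le1050,\ |\xi|\le500,\ |y|\le8/\Omega\}.
\]

\emph{Step 3: passing to the stationary law.} Apply \eqref{eq:Harnack} with $K=0$ and
$p=2$. Since $t\ge\tau/2$ and $|z_0|\le C$, it gives $P_t\one_A(z)\ge e^{-Cd}$ for all
$|z|\le2$. This ball has $\pi$-measure at least $\frac34$. By invariance,
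$\pi(A)\ge e^{-Cd}$. By \eqref{eq:vol} and the inequality $(d/k)^k\le e^d$, we have
$|A|\le C^dd^{-d/2}\Omega^{-n}$. The lemma follows from $\max\pi\ge\pi(A)/|A|$.
\end{proof}

\subsection{Density on the mirror}
\begin{proof}[Proof of Lemma \ref{lem:mirror}]
We first show that
\begin{equation}\label{eq:tail}
\pi(|x|>1060)\le C\Omega^{-d}.
\end{equation}
By \eqref{eq:u} and \eqref{eq:force}, the $x$-component of $u$ satisfies
$x\cdot u_x\ge\Omega|x|$ for $|x|\ge1051$. Let $\alpha=\Omega d/2$ and
$U=\exp(\alpha\psi(|x|-1051))$. For $|x|\ge1052$,
\[
\frac{\cL U}{U}\le\alpha\Big(\beta\alpha+\frac{\beta N}{|x|}-\Omega\Big)\le-1.
\]
For $|x|\le1052$ we have $U\le e^\alpha$ and $\cL U\le C\alpha^2e^\alpha$. Thus
$\cL U\le-U+C\alpha^2e^\alpha$ everywhere, which implies
$\int U\,d\pi\le C\alpha^2e^\alpha$. Since $U\ge e^{8\alpha}$ for $|x|\ge1060$, Markov's
inequality gives \eqref{eq:tail}.

Now let $z$ lie on $\{\xi=0\}$. The field $u$ is tangent to this hyperplane, so
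$\Theta z=(x',0,y')$. Put $w'=(0,y')$. Lemma \ref{lem:mv} gives
\[
\pi(z)\le e^d\sigma^{-d/2}\,\mathcal I(y'),\qquad
\mathcal I(y')=\int e^{-|w-w'|^2/(2\sigma)}d\pi,\qquad
\sigma=\frac{e^2-1}{C_0\,d\,\Omega^2}.
\]
Since $d-n+2=N+3$, it suffices to prove that
\begin{equation}\label{eq:I}
\mathcal I(y')\le C^d\,\Omega^{2-n}.
\end{equation}

\emph{Case 1: $|y'|\ge1$.} By rotation invariance, $\mathcal I(y')=\EE\,\mathcal I(y'')$,
where $y''$ is uniform on the sphere of radius $|y'|$ in $\R^n$. The first $k=n-2$
coordinates of $y''$ are uniform on the ball of radius $|y'|$ in $\R^k$. Keep only these
coordinates in the exponent, and use \eqref{eq:vol}. For every $y$ we get
\[
\EE\,e^{-|y-y''|^2/(2\sigma)}\le\frac{(7\sigma)^{k/2}}{(4/k)^{k/2}}\le(C/\Omega)^{n-2}.
\]
Integration against $\pi$ gives \eqref{eq:I}.

\emph{Case 2: $|y'|<1$.} Let $k=n+1$. For $0\le t\le1$ put
\[
s_t=\sigma+\beta(1-e^{-2t}),\qquad r=|e^{-t}w-w'|,\qquad
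f_t(w)=(\sigma/s_t)^{k/2}e^{-r^2/(2s_t)}.
\]
By Mehler's formula,
\[
\partial_tf_t=\beta\Delta f_t-w\cdot\nabla f_t=\cL f_t+\nabla_w\Psi\cdot\nabla f_t.
\]
We have $\int\cL f_t\,d\pi=0$ and $\mathcal I(y')=\int f_0\,d\pi$. Therefore
\begin{equation}\label{eq:duhamel}
\mathcal I(y')\le\sup f_1
+2\Omega\sup_{0\le t\le1}\int_{\{\ell>1100\}}|\nabla f_t|\,d\pi.
\end{equation}
The first term is at most $(2\sigma/\beta)^{k/2}\le(C/\Omega)^k$. For the second, the
inequality $ve^{-v^2/4}\le1$ gives
\[
|\nabla f_t|\le\sigma^{-1/2}(\sigma/s_t)^{k/2}e^{-r^2/(4s_t)}.
\]
If $\ell>1100$, then $|w|>20$ or $|x|>1060$. Where $|w|>20$ we have $r\ge2$. Since
$s^{-k/2}e^{-1/s}\le k^{k/2}$ for all $s>0$, on that set
\[
|\nabla f_t|\le\sigma^{-1/2}(k\sigma)^{k/2}\le C^d\Omega^{1-k}.
\]
By \eqref{eq:tail}, the set $\{|x|>1060\}$ contributes at most
$C\sigma^{-1/2}\Omega^{-d}\le C^d\Omega^{1-k}$ to the integral. So \eqref{eq:duhamel}
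gives $\mathcal I(y')\le C^d\Omega^{2-k}$, which implies \eqref{eq:I}.
\end{proof}

\section{Example III: simulated annealing of a fixed potential}\label{sec6}

In this section we fix the potential and let the temperature tend to zero. In this limit,
no admissible drift keeps the rate in \eqref{eq:FZL} even close to zero.

\begin{proposition}\label{prop:anneal}
Let $V$ be a potential, and let $x,x'$ lie in different components of $\{V<h\}$. Let
$\beta(t)\to0$ with $\dot\beta(t)/\beta(t)\to0$, as is the case for logarithmic cooling.
Suppose that $\gamma(t,\cdot)$ is admissible at temperature $\beta(t)$ and that
\eqref{eq:FZL} holds for all large $t$. Then
\[
\limsup_{t\to\infty}\lambda(t)\le-K_*,\qquad K_*:=\frac{2(h-V(x'))}{|x-x'|^2}>0.
\]
\end{proposition}
\begin{proof}
Otherwise there are $K\in(0,K_*)$ and a sequence of temperatures $\beta\to0$, each with an
admissible drift for which $\sB\succeq-K\I$. At each of them, consider the
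time-homogeneous process \eqref{eq:Y}.

Put $M=dK+2\max_{\{V\le h\}}|\Delta V|$. Proposition \ref{prop:id} gives
$\cL e^{V/\beta}\le Me^{V/\beta}$ on $\{V\le h\}$. By optional stopping, the process
started at $z\in\{V<h\}$ leaves its component by time $s$ with probability at most
$e^{Ms-(h-V(z))/\beta}$. Let $\cW$ be the component of $x$. For fixed $s>0$ and
$\beta\to0$,
\[
P_s\one_\cW(x)\to1,\qquad P_s\one_\cW(x')\le e^{Ms-(h-V(x'))/\beta}.
\]
Insert these in \eqref{eq:Harnack}, take logarithms, multiply by $\beta$, and pass to the
limit. We obtain
\[
h-V(x')\le\frac p{p-1}\,\frac{K|x-x'|^2}{2(1-e^{-2Ks})}.
\]
Letting $p,s\to\infty$ gives $K\ge K_*$, a contradiction.
\end{proof}

Such $x$, $x'$ and $h$ exist whenever $E_*(V)>0$.

\section{Discussion}

Irreversible drifts extend the Hessian matrix condition from strongly convex potentials
to some potentials with barriers of order $\beta d\log\kappa$, and no further. For
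$d\ge\log^2\kappa$, the maximal barrier is $\frac{\beta d}2\log\kappa$ up to
$O(\beta d)$. Since this allowance is proportional to the temperature, the condition can
cover a finite cooling range on a multi-well landscape. By Proposition
\ref{prop:anneal}, it cannot hold there with a positive rate throughout logarithmic
cooling to zero.

Three questions remain open. For fixed $d$ and $\kappa\to\infty$, we determine
$\cH(d,\kappa)$ only up to an absolute factor. Under hypothesis (a) of Theorem
\ref{thm:upper}, Corollary \ref{cor:order} shows that the order is optimal, but we do not
know the best constant, because Section \ref{sec5} does not bound $\nabla^2V$. Finally,
all our results concern isotropic noise. The framework of \cite{FZL} also allows
state-dependent and degenerate diffusion matrices, for which the answer may differ.

\begin{thebibliography}{99}
\bibitem{AC} A. Arnold and E. Carlen. A generalized Bakry--Emery condition for
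non-symmetric diffusions. In \emph{EQUADIFF 99}, World Scientific, 2000, 732--734.

\bibitem{ACJ} A. Arnold, E. Carlen and Q. Ju. Large-time behavior of non-symmetric
Fokker--Planck type equations. \emph{Commun. Stoch. Anal.} 2 (2008), 153--175.

\bibitem{BE} D. Bakry and M. \'Emery. Diffusions hypercontractives. In
\emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, Springer, 1985,
177--206.

\bibitem{BB} S. Betteti and F. Bullo. Contraction and concentration of measures with
applications to theoretical neuroscience. arXiv:2504.05666.

\bibitem{BG} F. Bolley and I. Gentil. Phi-entropy inequalities for diffusion semigroups.
\emph{J. Math. Pures Appl.} 93 (2010), 449--473.

\bibitem{FL} Q. Feng and W. Li. Entropy dissipation via information Gamma calculus:
non-reversible stochastic differential equations. arXiv:2011.08058.

\bibitem{FZL} Q. Feng, X. Zuo and W. Li. Fisher information dissipation for time
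inhomogeneous stochastic differential equations. arXiv:2402.01036.

\bibitem{FJ} J. Fontbona and B. Jourdain. A trajectorial interpretation of the
dissipations of entropy and Fisher information for stochastic differential equations.
\emph{Ann. Probab.} 44 (2016), 131--170.

\bibitem{HKS} R. Holley, S. Kusuoka and D. Stroock. Asymptotics of the spectral gap with
applications to the theory of simulated annealing. \emph{J. Funct. Anal.} 83 (1989),
333--347.

\bibitem{LNP} T. Leli\`evre, F. Nier and G. A. Pavliotis. Optimal non-reversible linear
drift for the convergence to equilibrium of a diffusion. \emph{J. Stat. Phys.} 152
(2013), 237--274.

\bibitem{M} P. Monmarch\'e. Wasserstein contraction and Poincar\'e inequalities for
elliptic diffusions at high temperature. arXiv:2201.07523.

\bibitem{W97} F.-Y. Wang. Logarithmic Sobolev inequalities on noncompact Riemannian
manifolds. \emph{Probab. Theory Related Fields} 109 (1997), 417--424.

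\bibitem{W14} F.-Y. Wang. \emph{Analysis for Diffusion Processes on Riemannian
Manifolds}. World Scientific, 2014.
\end{thebibliography}

\end{document}
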